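# A Short Construction of High Dimensional $\ell_p$ Sections in $\ell_1^n$ for all $p<2$

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Karnin's theorem on deterministic $\ell_p$ sections. For any $0<\epsilon\le 1/2$ and any $n$, we construct in $\mathrm{poly}(n)$ time a $0/1$ matrix with $\lfloor\epsilon n\rfloor$ rows and $n$ columns. On its kernel, the normalized $\ell_p$ and $\ell_r$ norms agree up to a factor $\epsilon^{-O(1/(rp(2-p)))}$, simultaneously for all $0<r<p<2$.

The proof charges each large entry of a kernel vector to its own block of entries, which carries much more mass. The only outside result it needs is the eigenvalue bound for the Margulis–Gabber–Galil expander. It uses no random matrices, nets or decompositions into level sets.

## 1 Introduction

On how large a subspace of $\mathbb{R}^n$ can two different $\ell_p$ norms be proportional, up to a constant factor? For the $\ell_1$ and $\ell_2$ norms, Kashin [Kas77] showed that a random subspace of dimension $(1-\epsilon)n$ has this property. Finding such a subspace deterministically is a long-standing open problem (see [Bha26] for a recent discussion). The best construction we know of, by Guruswami, Lee and Razborov [GLR10], loses a factor of $(\epsilon^{-1}\log\log n)^{O(\log\log n)}$.

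Karnin [Kar11] obtained a constant factor when $\ell_2$ is replaced by $\ell_p$, for any $p<2$. He searches for a small norm preserving matrix, whose existence follows from covering estimates and the probabilistic method, and copies it along a Ramanujan graph. His analysis splits a sparse vector into level sets, applies expansion to each one, and controls the interaction between levels through a notion of doomed indices.

Other arguments cover part of this range. For $p=1$ there are constructions from vertex expanders [BGI+08] and from spectral expanders [BN14]. Guruswami, Manohar and Mosheiff [GMM22] use lossless expanders to obtain the stronger restricted isometry property. Their matrices are explicit for $1\le p<p_0$, where $p_0<2$ is an absolute constant. We are not aware of an earlier alternative to Karnin's proof for the whole range.

In this paper we give an elementary proof for the whole range. Table 1 compares the ingredients.

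Table 1: Deterministic $\ell_p$ sections of linear dimension and constant distortion

| Range | Ingredients | Paper |
|---|---|---|
| $p=1$ | spectral expanders, search for an inner matrix | [BN14] |
| fixed $1\le p<p_0$ | lossless expanders | [GMM22] |
| fixed $p<2$ | Ramanujan graphs, covering estimates, search for an inner matrix | [Kar11] |
| all $p<2$ at once | Margulis–Gabber–Galil graphs | this paper |

### 1.1 Definitions and statement of the result

For $x\in\mathbb{R}^n$ and $p>0$, write $\|x\|_p=(\sum_i|x_i|^p)^{1/p}$ and $\|x\|_{L_p}=n^{-1/p}\|x\|_p$.

**Definition 1.1.** *For $0<r<p$, the distortion $\Delta_{r\to p}(V)$ of a subspace $V\subseteq\mathbb{R}^n$ is the largest value of $\|x\|_p/\|x\|_r$ over $0\ne x\in V$, divided by the smallest.*

The quantity $\|x\|_{L_p}$ is nondecreasing in $p$. Hence an inequality $\|x\|_{L_p}\le K\|x\|_{L_r}$ on $V$ gives $\Delta_{r\to p}(V)\le K$.

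**Theorem 1.2.** *Given $0<\epsilon\le1/2$ and $n\in\mathbb{N}$, one can construct in deterministic $\mathrm{poly}(n)$ time a matrix $A\in\{0,1\}^{\lfloor\epsilon n\rfloor\times n}$ with the following property. For all $0<r<p<2$ and $x\in\mathrm{Ker}(A)$,*

$$\|x\|_{L_p}\le 2^{O\left(\frac1{2-p}\right)}\,\epsilon^{-O\left(\frac1r+\log\frac4{2-p}\right)}\,\|x\|_{L_r}. \tag{1}$$

*In particular,*

$$\Delta_{r\to p}(\mathrm{Ker}(A))\le\epsilon^{-O\left(\frac1{rp(2-p)}\right)}.$$

*The implied constants are absolute. If (1) is required for just one given $p$ and all $r<p$, the matrix can be taken to have $O_{p,\epsilon}(1)$ ones in each row.*

This contains [Kar11, Theorem 1.2], whose asymptotic bound we read with a negative exponent and with $\epsilon$ bounded away from $1$. For $\epsilon>1/2$, one uses the matrix for $\epsilon=1/2$.

That theorem is stated for a single matrix serving every $p$, built in time $\mathrm{poly}(n)\exp(\mathrm{poly}(\epsilon^{-1}))$. In its proof, the inner matrix and the time to find it depend on $p$. We prove the statement with the quantifiers in their stated order, and without the exponential factor. Our absolute constants are very large, and we have not tried to reduce them.

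### 1.2 Application to compressed sensing

The sparse version of Theorem 1.2 retains the application in [Kar11], by the argument of Kashin and Temlyakov [KT07]. Fix $1<p<2$ and $0<\epsilon\le 1/2$. Let $K$ be the factor in (1) for $r=1$, and let $1\le k\le n(4K)^{-p/(p-1)}$.

Given $x$, let $y$ minimize $\|y\|_1$ subject to $Ay=Ax$. Put $z=y-x$, let $S$ index the $k$ largest entries of $x$ in absolute value, and let $\sigma$ be the $\ell_1$ norm of the other entries. Then

$$\|z_S\|_1\le k^{1-1/p}\|z\|_p\le\|z\|_1/4.$$

Also, $\|y\|_1\le\|x\|_1$ gives $\|z\|_1\le2\|z_S\|_1+2\sigma$. Therefore $\|z\|_1\le4\sigma$ and $\|y-x\|_p\le k^{1/p-1}\sigma$.

### 1.3 Our techniques

We cover the coordinates by blocks of size $q$, with each coordinate in at most $D$ blocks. The blocks are chosen so that any small constant fraction of the coordinates can be matched to *distinct* blocks containing them.

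On each block $B$ we impose a few equations, which force $\|x_B\|_\infty\lesssim q^{-1/2}\|x_B\|_1$. The hidden factor depends only on $D/\epsilon$. By Hölder's inequality,

$$\|x_B\|_\infty\lesssim q^{1/2-1/p}\|x_B\|_p .$$

The exponent is negative exactly when $p<2$. So if $q$ is a large enough power of $D/\epsilon$, no entry carries more than a $1/(2D)$ fraction of the mass $\|x_B\|_p^p$ of its block. Summing over the matching shows that the largest entries of $x$ carry at most half of $\|x\|_p^p$, which bounds the distortion. Since we only compare an entry with its block, level sets are not needed.

Several ideas here come from earlier work.

- Local constraints on an expander are due to Tanner [Tan81] and Sipser and Spielman [SS96]. They were brought to this setting in [GLR10, GLW08], and [GLR10] also stacks matrices built at different scales.
- The peeling step in Lemma 3.2 is the one that Bhattacharyya and Nair [BN14] use for $p=1$, following Zémor [Zém01]. Theirs is the closest argument to ours. The last step of that lemma is the usual passage from spread to distortion [GLR10, Kar11].
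- Unique neighbors are used for $p<2$ in [GMM22], where almost all neighbors of a set must be unique. We need only one.
- The inner matrix consists of columns of DeVore's polynomial matrix [DeV07].
- The blocks come from composing a spectral expander with a small gadget, as in Alon and Capalbo [AC02] (see also [AD23, KRS23]).
- Our gadget reuses one seed on all the letters of a word, in the spirit of block-source extraction [NZ96]. Much stronger unbalanced expanders are known [CRVW02, GUV09], but a short counting argument gives what we need.

The new point is that, once the blocks are large compared with their degree, the bound on a single entry suffices for every $p<2$.

### 1.4 Organization

Section 2 recalls the expander we use. Section 3 turns a bound inside blocks into a bound on distortion. Section 4 gives the construction and derives Theorem 1.2 from a combinatorial lemma, which is proved in Section 5. Remark 5.3 describes a shortcut for fixed $p$ when a search for the inner matrix is allowed.

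## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $x_S$ for the restriction of a vector $x$ to a set $S$ of coordinates. Logarithms are to base $2$. A matrix with no rows has the whole space as its kernel. For $h$ a power of two, the arithmetic of $\mathbb{F}_h$ can be tabulated in $\mathrm{poly}(h)$ time.

### 2.1 Expander Graphs

For every $N\ge1$, the Margulis–Gabber–Galil graph is an explicit $8$-regular multigraph on $N^2$ vertices. Its nontrivial eigenvalues have absolute value at most $5\sqrt2<8^{0.95}$ ([GG81]; see [HLW06, Section 8]).

For $d=8^a$, let $G_{N,d}$ be the bipartite multigraph whose biadjacency matrix is the $a$-th power of the adjacency matrix of this graph. It is $d$-regular, with $N^2$ vertices on each side and $N^2d$ edges. Splitting indicator vectors into constant and mean-zero parts gives the mixing inequality: the number of edges between a left set $U$ and a right set $W$ satisfies

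$$e(U,W)\le\frac{d|U||W|}{N^2}+d^{0.95}\sqrt{|U||W|}. \tag{2}$$

## 3 Distortion and Isolating Families

**Definition 3.1.** *Consider a family of subsets of a finite set $E$, called blocks. Its degree is the largest number of blocks containing one point. The family is $(s,t)$-isolating if for every nonempty $S\subseteq E$ with $|S|\le s$, some block $B$ satisfies $1\le|S\cap B|\le t$.*

**Lemma 3.2.** *Let $p\ge1$, let $1\le s\le|E|$ be an integer, and fix an $(s,t)$-isolating family on $E$ of degree at most $D$. Suppose that $x\in\mathbb{R}^E$ satisfies*

$$\|x_T\|_p\le\frac{\|x_B\|_p}{2D}\qquad\text{for every block }B\text{ and every }T\subseteq B\text{ with }|T|\le t. \tag{3}$$

*Then $\|x\|_p\le2^{1/r}s^{1/p-1/r}\|x\|_r$ for all $0<r<p$.*

*Proof.* Assume $\|x\|_p=1$, and let $S$ index the $s$ largest entries of $x$ in absolute value. Choose a block that meets $S$ in between $1$ and $t$ points, remove those points, and repeat on what remains. A block that has been used misses all the remaining points, so it is not used again. This partitions $S$ into sets $T_i$ of size at most $t$, lying in distinct blocks $B_i$. By (3),

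$$\|x_S\|_p^p=\sum_i\|x_{T_i}\|_p^p\le\frac1{2D}\sum_i\|x_{B_i}\|_p^p\le\frac12 .$$

Every entry outside $S$ has absolute value at most $s^{-1/p}$. Therefore

$$\frac12\le\sum_{e\notin S}|x_e|^p\le s^{-(p-r)/p}\,\|x\|_r^r .$$

Taking $r$-th roots gives the claim. □

## 4 The Construction

We need a family of blocks and a matrix to place on each block. The blocks are given by the following lemma, proved in Section 5. Its useful feature is that the block size can be an arbitrarily large power of the degree.

**Lemma 4.1.** *Let $b,N\ge1$ be integers, let $Q\ge2^{60b}$ be a power of two, and put $d=Q^{3600b}$. One can construct in $\mathrm{poly}(Nd)$ time an $(N^2,1)$-isolating family on $N^2d$ points, with blocks of size $Q^b$ and degree at most $Q^{60}$.*

The inner matrix records incidences between points and parabolas.

**Lemma 4.2.** *Let $h$ be a power of two, let $1\le k\le h$ be an integer, and put $q=kh^2$. One can construct in $\mathrm{poly}(q)$ time a matrix $M\in\{0,1\}^{(q/k)\times q}$ such that, for all $y\in\mathrm{Ker}(M)$ and $p\ge1$,*

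$$\|y\|_\infty\le2\sqrt k\,q^{1/2-1/p}\,\|y\|_p .$$

*Proof.* Index the columns by the $q$ polynomials over $\mathbb{F}_h$ of degree at most $2$ whose coefficient of $X^2$ lies in a fixed set of size $k$. For each point $(\alpha,\beta)\in\mathbb{F}_h^2$, take the equation $\sum_{f:f(\alpha)=\beta}y_f=0$.

Fix a column $g$ and add the $h$ equations for the points $(\alpha,g(\alpha))$. The entry $y_g$ appears $h$ times. Any other entry $y_f$ appears at most twice, since $f-g$ has at most two roots. Hence

$$h|y_g|\le2\|y\|_1\le2q^{1-1/p}\|y\|_p .$$

Substitute $h=\sqrt{q/k}$. □

We first treat one exponent $p$. From now on, $c=360000$.

**Theorem 4.3.** *Let $u\ge2$ be an integer, and define $p$ by $1/p=1/2+1/u$. Let $Q\ge2^{6000u}$ be a power of two, and put $d=Q^{cu}$. For every $n$, one can construct in $\mathrm{poly}(n)$ time a $0/1$ matrix with $n$ columns and at most $n/Q$ rows, such that every $x$ in its kernel satisfies*

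$$\|x\|_{L_p}\le2^{1/r}d^{1/r-1/p}\,\|x\|_{L_r}\qquad\text{for all }0<r<p. \tag{4}$$

*Each row has at most $d$ ones, and there are no rows if $n<d$.*

*Proof.* If $n<d$, then (4) holds on all of $\mathbb{R}^n$, because $\|x\|_p\le\|x\|_r$. Otherwise let $N=\lceil\sqrt{n/d}\,\rceil$, so that $n\le N^2d\le4n$.

Take the blocks of Lemma 4.1 with $b=100u$. They have size $q=Q^{100u}$ and degree at most $D=Q^{60}$. Take $M$ from Lemma 4.2 with $k=Q^{62}$ and $h=Q^{50u-31}\ge k$. Pad $x\in\mathbb{R}^n$ with zeros to length $N^2d$. The rows of our matrix are the equations

$$Mx_B=0\qquad\text{for every block }B .$$

There are at most $4nD/q$ blocks, and so at most $4nD/k\le n/Q$ rows. Each row has at most $q\le d$ ones. The time is $\mathrm{poly}(n)$, since $d\le n$.

For $x$ in the kernel and any block $B$, Lemma 4.2 gives

$$\|x_B\|_\infty\le2Q^{31}Q^{-100}\|x_B\|_p\le\frac{\|x_B\|_p}{2D}.$$

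This is (3) with $t=1$. Lemma 3.2 with $s=N^2\ge n/d$ now gives (4). □

*Proof of Theorem 1.2.* Let $Q_0$ be the least power of two that is at least $1/\epsilon$. For $j\ge1$, let $A_j$ be the matrix of Theorem 4.3 with

$$u=2^j,\qquad \frac1{p_j}=\frac12+2^{-j},\qquad Q=Q_j=2^{6000\cdot2^j}Q_0 .$$

The matrices with $j>\log n$ have no rows, and the total number of rows is at most $\sum_jn/Q_j\le\epsilon n$. Stack the $A_j$ and add zero rows to obtain $A$, in $\mathrm{poly}(n)$ time.

Let $x\in\mathrm{Ker}(A)$. We have $p_1=1$ and $1/p_{j-1}-1/p_j=2^{-j}$, so (4) gives

$$\|x\|_{L_1}\le(2Q_1^{2c})^{1/r}\|x\|_{L_r},\qquad\|x\|_{L_{p_j}}\le2Q_j^c\,\|x\|_{L_{p_{j-1}}}\quad(j\ge2).$$

The first inequality holds for every $r>0$, being trivial when $r\ge1$.

Given $0<p<2$, put $J=\lceil\log\frac4{2-p}\rceil$. Then $2^{-J}\le\frac{2-p}4\le\frac1p-\frac12$, so $p\le p_J$. Multiplying the inequalities above, for $x\neq0$ we get

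$$\frac{\|x\|_{L_p}}{\|x\|_{L_r}}\le(2Q_1^{2c})^{1/r}\prod_{j=2}^J2Q_j^c\le2^{O(2^J)}\epsilon^{-O(1/r+J)} .$$

This is (1). The distortion bound follows, because $\epsilon\le 1/2$ and

$$\frac1r\le\frac1{rp(2-p)},\qquad J\le2^J\le\frac8{2-p}\le\frac{32}{rp(2-p)} .$$

Finally, for a given $p$ we used only $A_1,\dots,A_J$. Their rows have at most $Q_J^{c2^J}=O_{p,\epsilon}(1)$ ones. □

## 5 Analysis of the Blocks

It remains to prove Lemma 4.1. An expander isolates at most $d^{0.96}$ points of a given set, and a gadget then isolates one of these.

### 5.1 Isolating a Few Points

The *star* of a vertex is the set of edges incident to it.

**Lemma 5.1.** *Let $d\ge2^{100}$ be a power of $8$. The stars of $G_{N,d}$ form an $(N^2,d^{0.96})$-isolating family of degree $2$ on its edges.*

*Proof.* Put $t=d^{0.96}$. Suppose that $S$ is a nonempty set of at most $N^2$ edges, and that every star meeting $S$ contains more than $t$ of them. The sets $U$ and $W$ of left and right endpoints of $S$ then have size at most $|S|/t$. By (2),

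$$|S|\le e(U,W)\le\frac{d|S|^2}{t^2N^2}+\frac{d^{0.95}|S|}t\le\left(d^{-0.92}+d^{-0.01}\right)|S|<|S|,$$

a contradiction. □

### 5.2 Isolating One Point

**Lemma 5.2.** *Let $b,Q,d$ be as in Lemma 4.1. One can construct in $\mathrm{poly}(d)$ time a $(d^{0.96},1)$-isolating family on $d$ points, with blocks of size $Q^b$ and degree at most $Q^{60}/2$.*

*Proof.* The points are the $d$ words of length $m=60b$ over the alphabet $\mathbb{F}_Q^{60}$. A *direction* is a vector $v\in\mathbb{F}_Q^{60}$ with first coordinate $1$. There are $R=Q^{59}$ directions. For a direction $v$ and a set $I\subseteq[m]$ of size $b$, define the subspace

$$W_{v,I}=\{w:\ w_i\in\mathbb{F}_Q\,v\text{ for }i\in I,\ \ w_i=0\text{ for }i\notin I\}.$$

The blocks are the cosets of these subspaces. They have size $Q^b$, and the degree is $R\binom mb\le R\,2^{m-1}\le Q^{60}/2$.

Let $S$ be a nonempty set of words with $|S|\le d^{0.96}=Q^{3456b}\le R^{59b}$. We choose a word $z\in S$ one letter at a time. Among the words of $S$ that begin with $z_1,\dots,z_{i-1}$, let $C_i$ be the set of $i$-th letters, and let $z_i$ be a least frequent member of $C_i$. Step $i$ keeps at most a $1/|C_i|$ fraction of the remaining words, and one word survives. Thus

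$$\prod_{i=1}^m|C_i|\le|S|\le R^{59b}. \tag{5}$$

Call $v$ *bad at $i$* if the line $z_i+\mathbb{F}_Q\,v$ contains a letter of $C_i$ other than $z_i$. Each such letter accounts for at most one direction. So the fraction of directions that are bad at $i$ is at most

$$\min\left\{1,\frac{|C_i|-1}{R}\right\}\le\log_R|C_i|,$$

by concavity of $\log_R$ on $[1,R]$. By (5), these fractions sum to at most $59b=m-b$. Hence some direction $v$ is bad at no more than $m-b$ positions. Let $I$ consist of $b$ positions at which it is not bad.

We claim that the block $z+W_{v,I}$ meets $S$ only in $z$. Suppose it contains another word $z'\in S$, and let $i$ be the first position where $z'$ differs from $z$. Then $i\in I$ and $z'_i\in z_i+\mathbb{F}_Q\,v$. Also $z'_i\in C_i$, since the earlier letters agree. So $v$ is bad at $i$, a contradiction. □

*Proof of Lemma 4.1.* The number $d=Q^{3600b}$ is a power of $8$ and exceeds $2^{100}$. Take the edges of $G_{N,d}$ as points, and place a copy of the family of Lemma 5.2 on each star. Each edge lies in two stars, so the degree is at most $Q^{60}$.

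Let $1\le|S|\le N^2$. By Lemma 5.1, some star contains between $1$ and $d^{0.96}$ points of $S$. By Lemma 5.2, some block inside that star contains exactly one. □

This completes the proof of Theorem 1.2.

**Remark 5.3 (a shortcut for fixed $p$).** Suppose we allow what the proof in [Kar11] allows: a cited result on random sign matrices, and a search whose size depends on $p$. Then Lemmas 3.2 and 5.1 suffice, as follows.

By Kashin's theorem ([Kas77]; see [GLR10, Theorem 2.12]), for every $d\ge8/\epsilon$ there is a $\lfloor\epsilon d/8\rfloor\times d$ sign matrix whose kernel satisfies $\sqrt d\,\|y\|_2\le K\|y\|_1$, with $K=O(1/\epsilon)$. One finds it in $\exp(\mathrm{poly}(d))$ time by trying all sign matrices and checking the vertices of the polytope $\{y\in\mathrm{Ker}:\|y\|_1\le1\}$.

Fix $1\le p<2$ and put $\theta=1/p-1/2$. For $y$ in this kernel and $|T|\le d^{0.96}$, Hölder's inequality gives

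$$\|y_T\|_p\le|T|^\theta\|y\|_2\le K(|T|/d)^\theta\|y\|_p\le\|y\|_p/4,$$

provided $d$ is a suitable power of $8$ of size $\epsilon^{-O(1/(2-p))}$.

For $n\ge d$, pad as in Theorem 4.3 and impose this matrix on every star of $G_{N,d}$. This takes at most $\epsilon n$ rows. Lemmas 3.2 and 5.1 then bound the distortion by $(2d)^{1/r}=\epsilon^{-O(1/(r(2-p)))}$ for all $0<r<p$. The case $p<1$ follows from $p=1$ by monotonicity.
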